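# What the Mean Flow Loss Certifies: Optimal Wasserstein Exponents for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Rapakoulias et al. (2026) bounds the Wasserstein error of a Mean Flow by its residual at destination time zero, a slice that has probability zero in two-time training. We determine what a bound $\varepsilon$ on the loss averaged over both times guarantees by itself. We assume neither smoothness of the data nor a Lipschitz bound on the network. One network evaluation achieves $\mathcal W_2^2\le 4d^{1/3}\varepsilon^{2/3}$. Logarithmically many evaluations make $\mathcal W_1^2$, or $\mathcal W_3^3$ for bounded data, linear in $\varepsilon$ up to logarithms. We then prove that these exponents are optimal among all samplers, however many steps they take. For bounded data and guarantees polynomial in the dimension, the optimal exponent of $\varepsilon$ in $\mathcal W_p$ is $1/(2p)$ for $p\le 3/2$, $1/3$ for $3/2\le p\le3$, and $1/p$ for $p\ge3$. The lower bound comes from two fractal distributions that are fitted by one model. The upper bounds extend to stochastic transition-map distillation.

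## 1 Introduction and Motivation

Flow matching generates samples by solving an ordinary differential equation (Lipman et al., 2023). Mean Flows (Geng et al., 2025) avoid the solver by learning the jump from any time $s$ to any earlier time $r$. Their loss is the average, over pairs $r<s$, of a squared residual $\varepsilon_{r,s}$.

Rapakoulias et al. (2026, Theorem 1) showed that the one-step generator satisfies

$$
\mathcal W_2^2(\hat\rho,\rho)\le e\int_0^1\varepsilon_{0,s}\,\mathrm ds. \tag{1}
$$

They based their theory of Stochastic Transition-Map Distillation (STMD) on this inequality. The factor $e$ can be replaced by $1$ (Ruscio et al., 2026).

The more serious restriction is that the loss does not control the right side of (1). Add a fixed vector to the exact mean velocity for $r\le\delta$ only. This costs $O(\delta)$ in loss and shifts every generated sample by that vector. Luu et al. (2026) exclude such models by assuming that $r\mapsto\int_r^1\varepsilon_{r,s}\,\mathrm ds$ is $L$-Lipschitz, and obtain $\mathcal W_2^2=O(\sqrt{L\varepsilon})$ from a loss $\varepsilon$.

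We ask how accurately one can sample when a small loss is all that is known. Our contributions are the following.

- **Guarantees from the averaged loss.** For all data with a finite second moment, one evaluation gives $\mathcal W_2^2\le4d^{1/3}\varepsilon^{2/3}$, and a few-step stochastic sampler gives $\mathcal W_1^2=\tilde O(d\varepsilon)$. For bounded data, $\mathcal W_3^3$ is also nearly linear in $\varepsilon$ (Theorem 1).
- **Optimality among all samplers.** We construct two distributions at $\mathcal W_{3/2}$ distance at least $\varepsilon^{1/3+o(1)}$ on which one model has loss at most $\varepsilon$ (Theorem 2). This is the main technical result. It leads to the optimal exponent in every $\mathcal W_p$ (Theorem 3).
- **Consequences for stochastic inference.** In $\mathcal W_1$, re-noising provably beats every sampler that only jumps from pure noise (Proposition 1). For STMD, we obtain guarantees without the slice and Lipschitz assumptions of the original analysis (Corollary 1).

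## 2 Preliminaries

### 2.1 Flow Matching Paths

Let $\rho$ be a law on $\mathbb R^d$ with a finite second moment. For independent $z_0\sim\rho$ and $z_1\sim\mathcal N(0,I_d)$, set

$$
z_s=(1-s)z_0+sz_1,\qquad \rho_s=\mathrm{Law}(z_s),\qquad v_s(z)=\mathbb E[z_1-z_0\mid z_s=z].
$$

The rescaled variable $z_s/(1-s)$ is the data plus Gaussian noise of standard deviation $\sigma(s):=s/(1-s)$. Throughout, $\xi$ and $\xi_k$ are standard Gaussian, $|\cdot|$ is the Euclidean norm, and $\tilde O$ hides powers of $\log(2/\varepsilon)$.

### 2.2 Mean Flows and Their Loss

A *model* is a Borel field $\hat u(z,r,s)$ that, for each $r<1$, is $C^1$ in $(z,s)\in\mathbb R^d\times[r,1]$. Its jump is $\hat F(z,r,s)=z-(s-r)\hat u(z,r,s)$. Its residual is

$$
\mathcal R=\hat u-v_s+(s-r)(\partial_s\hat u+\nabla\hat u\,v_s)=-(\partial_s\hat F+\nabla\hat F\,v_s). \tag{2}
$$

With $(r,s)$ uniform on the triangle $r<s$, the population Mean Flow loss is

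$$
\mathcal L_\rho(\hat u)=2\int_0^1\!\!\int_r^1\varepsilon_{r,s}\,\mathrm ds\,\mathrm dr,\qquad \varepsilon_{r,s}=\mathbb E|\mathcal R(z_s,r,s)|^2. \tag{3}
$$

This is $\mathcal L_{\rm MF}$ in Rapakoulias et al. (2026). We omit the stop-gradient, which does not affect its value.

## 3 Sampling from the Averaged Loss

### 3.1 Three Samplers

Write $G_{r,s}(z)=\hat F(z,r,s)/(1-r)$. Our first sampler returns $G_{r,1}(z_1)$ for a small random $r$. At $r=0$ this is the usual generator $z_1-\hat u(z_1,0,1)$.

The other two samplers use at most $K\ge1$ evaluations. Let $s_k=2^{-k}$ and $A=\sqrt d+\sqrt{5K}$. For $1\le k\le K$, draw $r_k$ independently and uniformly from $[s_k/4,s_k/2]$, and set

$$
\sigma_k=\sigma(s_k),\qquad \tau_k=\sqrt{\sigma_k^2-\sigma(r_k)^2}.
$$

**Algorithm 1 (clipped jumps with re-noising).**

1. Set $X_1=G_{r_1,1}(z_1)+\tau_1\xi_1$.
2. For $k=2,\dots,K$, project $G_{r_k,s_{k-1}}((1-s_{k-1})X_{k-1})$ onto the ball with center $X_{k-1}$ and radius $A\sigma_{k-1}$. Add $\tau_k\xi_k$ to obtain $X_k$.
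3. Return $X_K$.

**Algorithm 2 (comparison of destinations).** The input includes a support radius $R$.

1. Set $M=A+R+1$ and $h_k=2^{1-k}M$.
2. Set $\hat x_0=0$ and $\hat x_k=G_{r_k,1}(z_1)$, using the same $z_1$ for all $k$.
3. Return $\hat x_k$ for the largest $k\le K$ such that $|\hat x_j-\hat x_{j-1}|\le3h_j$ for all $1\le j\le k$.

### 3.2 Convergence Theory

We begin with the upper bounds. In each, $\hat\rho$ is the law of the output.

**Theorem 1.** *Let $\rho$ have a finite second moment, let $\hat u$ be any model, and write $\mathcal L=\mathcal L_\rho(\hat u)$.*

*(a) For fixed $r\in[0,1)$, the output $G_{r,1}(z_1)$ satisfies*

$$
\mathcal W_2(\hat\rho,\rho)\le\frac1{1-r}\Big(\int_r^1\sqrt{\varepsilon_{r,s}}\,\mathrm ds+r\sqrt d\Big).
$$

*(b) If $\mathcal L\le\varepsilon$ with $0<\varepsilon\le d$, and $r$ is uniform on $[0,\frac12(\varepsilon/d)^{1/3}]$, the same output satisfies*

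$$
\mathcal W_2^2(\hat\rho,\rho)\le4d^{1/3}\varepsilon^{2/3}.
$$

*(c) Algorithm 1 satisfies*

$$
\mathcal W_1(\hat\rho,\rho)\le20A\big(\sqrt{K\mathcal L}+2^{-K}\big).
$$

*(d) If $\rho$ is supported in $\{|x|\le R\}$, Algorithm 2 satisfies*

$$
\mathcal W_3^3(\hat\rho,\rho)\le2^{14}\big(M\mathcal L+M^38^{-K}\big).
$$

Part (a) at $r=0$ recovers the known form of (1) with constant $1$. Parts (b)–(d) need only the averaged loss.

One might expect more steps to improve the exponent in (b). The next theorem rules this out, because the model does not determine the data any more precisely.

**Theorem 2.** *Let $\kappa>1/3$. For a sequence of values $\varepsilon\to0$, there exist a dimension $d\le(\log(1/\varepsilon))^{62}$, laws $\rho,\rho'$ on the unit ball of $\mathbb R^d$, and a single model $\hat u$ such that*

$$
\mathcal L_\rho(\hat u)\le\varepsilon,\qquad\mathcal L_{\rho'}(\hat u)\le\varepsilon,\qquad\mathcal W_{3/2}(\rho,\rho')\ge\varepsilon^\kappa.
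$$

The construction hides a scalar parameter in the data, so that changing it by $\eta$ moves a sample by roughly $\eta^{2/3}$ or more. Nevertheless, the flow down to time $r$ expands distances by only about $r^{-1/2}$. The square of this factor is at the threshold of integrability in $r$. Tilting the law of the parameter by $\eta$ therefore costs only $\eta^{2-o(1)}$ in loss.

To combine the two theorems, let a *sampler* be any rule that maps $(d,\varepsilon,\hat u)$ to a law $\hat\rho$, with no limit on computation. Call $\kappa$ *achievable in $\mathcal W_p$* if some sampler and some constant $C$ satisfy

$$
\mathcal W_p(\hat\rho,\rho)\le Cd^C\varepsilon^\kappa
$$

for all $d$, all $\varepsilon\in(0,1]$, all $\rho$ on the unit ball, and all models with $\mathcal L_\rho(\hat u)\le\varepsilon$.

**Theorem 3.** *For $1\le p<\infty$, the supremum of the exponents achievable in $\mathcal W_p$ is*

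$$
\kappa(p)=\begin{cases}1/(2p),&1\le p\le3/2,\\ 1/3,&3/2\le p\le3,\\ 1/p,&p\ge3.\end{cases}
$$

*It is attained up to logarithmic factors with $O(\log(2/\varepsilon))$ evaluations. For $3/2\le p\le2$ it is attained with one evaluation and no logarithmic factor.*

Thus extra steps cannot improve the worst-case exponent in $\mathcal W_2$. In $\mathcal W_1$ they can, as the following lower bound shows when compared with Theorem 1(c).

**Proposition 1.** *Suppose that a sampler reads the model only at $s=1$. For all $d$ and $\varepsilon>0$, there are a Gaussian $\rho$ and a model with $\mathcal L_\rho(\hat u)\le\varepsilon$ for which $\mathcal W_1(\hat\rho,\rho)\ge\frac15d^{1/6}\varepsilon^{1/3}$.*

Among such samplers, Theorem 1(b) is therefore optimal in both $d$ and $\varepsilon$, up to an absolute constant.

We finally turn to STMD. Let $x_t=\alpha_tx_0+\sqrt{1-\alpha_t^2}\,\xi$, where $x_0\sim p_0$ has a finite second moment, $\alpha_t$ is nonincreasing, and $0\le\alpha_t<1$ for $t>0$. A jointly Borel conditional model $\hat u(z,r,s,x_t,t)$ targets the posterior $p(\cdot\mid x_t)$. Its loss $\mathcal L_{\rm dMF}$ is the average of (3) over $t\sim\mathrm{unif}(0,1)$ and $x_t$.

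**Corollary 1.** *If $\mathcal L_{\rm dMF}\le\varepsilon$ with $0<\varepsilon\le d$, the conditional version of the sampler in Theorem 1(b) satisfies*

$$
\mathbb E_{t,x_t}\mathcal W_2^2\big(\hat p(\cdot\mid x_t),p(\cdot\mid x_t)\big)\le4d^{1/3}\varepsilon^{2/3}.
$$

*Suppose also that $|x_0|\le R$, that $t_0\in(0,1)$, and that $\varepsilon':=\varepsilon/(1-t_0)\le d$. Draw $t$ uniformly from $[t_0,1]$ and the conditioning input from $\mathcal N(0,(1-\alpha_t^2)I_d)$. Run the sampler with $\varepsilon'$ and project onto $\{|x|\le R\}$. The resulting law $\tilde p_0$ satisfies*

$$
\mathcal W_2^2(\tilde p_0,p_0)\le4d^{1/3}(\varepsilon')^{2/3}+\frac{2R^3\alpha_{t_0}}{\sqrt{1-\alpha_{t_0}^2}}.
$$

## 4 Related Literature

**Bounds at a fixed destination.** Integrating the residual along exact trajectories is the method of Boffi et al. (2025), and it underlies (1) and the bound of Ruscio et al. (2026). Wang et al. (2026) prove finite-sample rates for Mean Flows. They observe that a small averaged residual can coexist with an error at a prescribed destination, and they accordingly fit each destination separately. We study one network whose loss averages over all destinations.

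**Bounds from an averaged loss.** Luu et al. (2026) analyze improved Mean Flows on fixed schedules. With an exact auxiliary velocity, their one-step result gives exponent $1/4$ in $\mathcal W_2$ under the Lipschitz assumption described in Section 1. By modifying the sampler, we remove that assumption and reach the optimal exponent $1/3$. Li et al. (2026) transfer population losses to possibly random sampling grids under a coverage condition. We know of no earlier result that identifies the optimal exponents over all samplers.

**Stochastic few-step sampling.** Alternating jumps with fresh noise goes back to Song et al. (2023) and Kim et al. (2024). Chen et al. (2025) analyze this scheme without Lipschitz assumptions, given accuracy at destination zero. Our proof of Theorem 1(c) adapts a dyadic argument from score-based diffusion, which multiplies a total variation error by the remaining displacement (Oko et al., 2023; Azangulov et al., 2024). The latter work also uses a localized denoiser and a random mesh.

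**Other tools.** Algorithm 2 applies the selection rule of Lepski (1990). The geometry behind Theorem 2 is inspired by the snowflake embeddings of Assouad (1983). Bounding the Jacobian of a flow through the Hessian of the smoothed log-density follows Kim and Milman (2012) and Mikulincer and Shenfeld (2023).

## 5 Conclusions and Limitations

The averaged Mean Flow loss controls the Wasserstein error without regularity assumptions on the data, and Theorem 3 gives the optimal exponent for every $p$.

Our results concern the population loss (3). They do not address optimization or estimation, and we report no experiments. Up to constants, the upper bounds extend to time densities bounded below and the lower bounds to time densities bounded above. The logit-normal density is not bounded below, so our rates do not cover it. The exponents are worst-case, and regular data may allow better ones.

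Theorem 2 uses a slowly growing dimension, and it fails on the line. Indeed, suppose that one model has loss at most $\varepsilon$ for two laws on $[-1,1]$. The monotone coupling is optimal for every $\mathcal W_p$, so Cauchy–Schwarz and Theorem 1(c,d) give

$$
\mathcal W_2^2\le(\mathcal W_1\mathcal W_3^3)^{1/2}=\tilde O(\varepsilon^{3/4}).
$$

We leave open the optimal $\mathcal W_2$ exponent in each fixed dimension.

# Supplementary Material

Appendix A proves the results of Section 3. Appendix B proves two lemmas used for Theorem 2.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

The curve $(\rho_s)$ is weakly continuous. It solves the continuity equation with field $v$, as one sees by differentiating $\mathbb E\varphi(z_s)$ for test functions $\varphi$. Moreover, $\mathbb E|v_s(z_s)|^2\le\mathbb E|z_1-z_0|^2$. For such a curve, the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a random absolutely continuous path with $Z_s\sim\rho_s$ for every $s$ and $\dot Z_s=v_s(Z_s)$ for almost every $s$. We use $Z_1$ as the initial noise of the samplers and take their other random inputs independent of the path.

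Put $Y_s=Z_s/(1-s)$. Then $\dot Y_s=\sigma'(s)g_s(Z_s)$, where $g_s(z)=\mathbb E[z_1\mid z_s=z]$. For convex nondecreasing $\Phi\ge0$, two applications of Jensen's inequality give

$$
\mathbb E\,\Phi\big(|Y_s-Y_r|/\sigma(s)\big)\le\mathbb E\,\Phi(|\xi|),\qquad0\le r<s<1. \tag{4}
$$

Since $\hat F(z,r,r)=z$, integrating (2) along the path gives

$$
G_{r,s}(Z_s)-Y_r=-\frac1{1-r}\int_r^s\mathcal R(Z_t,r,t)\,\mathrm dt. \tag{5}
$$

Let $r$ be uniform on an interval $J\subset[0,\min(s,1/2)]$. Cauchy–Schwarz and $(s-r)/(1-r)^2\le2s$ yield

$$
\mathbb E|G_{r,s}(Z_s)-Y_r|^2\le\frac{s\,\mathcal L(J)}{|J|},\qquad\mathcal L(J):=2\int_J\int_r^1\varepsilon_{r,t}\,\mathrm dt\,\mathrm dr. \tag{6}
$$

**Parts (a) and (b).** By (4), $\mathbb E|Y_r-Z_0|^2\le\sigma(r)^2d$. Together with (5) and Minkowski's inequality, this proves (a). If $r$ is uniform on $[0,\delta]$ with $\delta\le1/2$, then (6) and $\sigma(r)\le2r$ give

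$$
\mathcal W_2(\hat\rho,\rho)\le\sqrt{\mathcal L/\delta}+2\delta\sqrt{d/3}. \tag{7}
$$

Take $\delta=\frac12(\varepsilon/d)^{1/3}$. Since $\sqrt2+1/\sqrt3<2$, part (b) follows.

For the remaining parts, assume $\mathcal L<\infty$ and write $\mathcal L_k=\mathcal L([s_k/4,s_k/2])$, so that $\sum_k\mathcal L_k\le\mathcal L$. Gaussian concentration gives

$$
\mathbb E(|\xi|-A)_+\le\int_{\sqrt{5K}}^\infty e^{-t^2/2}\,\mathrm dt\le8^{-K}. \tag{8}
$$

**Part (c).** We have $s_k\le\sigma_k\le2s_k$ and $\sigma(r_k)\le\sigma_k/2$, hence $\tau_k\ge\sqrt3s_k/2$. Let $\mu_k=\mathrm{Law}(Y_{s_k})$.

Run step $k$ on the exact input, which is $Z_1$ for $k=1$ and $Y_{s_{k-1}}$ otherwise. Write the result as $\hat Y_k+\tau_k\xi_k$ and its law as $\nu_k$. Projection onto a ball is nonexpansive, so (4), (6) and (8) give

$$
e_k:=\mathbb E|\hat Y_k-Y_{r_k}|\le\sqrt{8\mathcal L_k}+\sigma_{k-1}8^{-K},
$$

with the last term absent for $k=1$. Thus $\sum_ke_k\le\sqrt{8K\mathcal L}+2\cdot8^{-K}$.

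The variable $Y_{r_k}+\tau_k\xi_k$ has law $\mu_k$. The densities of $\mathcal N(a,\tau^2I_d)$ and $\mathcal N(b,\tau^2I_d)$ differ in $L^1$ by at most $\sqrt{2/\pi}\,|a-b|/\tau$. Consequently,

$$
\mathcal W_1(\nu_k,\mu_k)\le e_k,\qquad|\nu_k-\mu_k|(\mathbb R^d)\le e_k/s_k. \tag{9}
$$

Let $f$ be $1$-Lipschitz, and let $f_k(x)$ be the expectation of $f(X_K)$ when the algorithm is continued from $X_k=x$. Because of the clipping, for every $x$,

$$
|f_k(x)-f(x)|\le\sum_{j>k}(A\sigma_{j-1}+\sigma_j\sqrt d)\le6As_k.
$$

Since $\int f_k\,\mathrm d\nu_k=\int f_{k-1}\,\mathrm d\mu_{k-1}$ for $k\ge2$, we may telescope. Splitting $f_k=f+(f_k-f)$ and using (9), we get

$$
\mathbb Ef(X_K)-\int f\,\mathrm d\mu_K=\sum_{k=1}^K\int f_k\,\mathrm d(\nu_k-\mu_k)\le(1+6A)\sum_ke_k.
$$

Kantorovich duality, $\mathcal W_1(\mu_K,\rho)\le2^{1-K}\sqrt d$ and $7\sqrt8<20$ prove (c).

**Part (d).** Let $j$ be the first index with $|\hat x_j-Z_0|>h_j$, and set $j=K+1$ if there is none. We have $j\ge1$ because $h_0\ge R$. All tests with index below $j$ pass, since $h_k+h_{k-1}=3h_k$. The distance from the output to $Z_0$ is therefore at most

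$$
h_{j-1}+3\sum_{k\ge j}h_k=8h_j.
$$

If $j=k\le K$, then $|\hat x_k-Y_{r_k}|$ or $|Y_{r_k}-Z_0|$ exceeds $2^{-k}M$. Apply Markov's inequality, using (6) for the first event and (4) and (8) for the second. Since $\sigma(r_k)\le2^{-k}$ and $M\ge A+1$,

$$
\mathbb P(j=k)\le4\cdot8^k\mathcal L_k/M^2+8^{-K}.
$$

Multiply by $(8h_k)^3=2^{12}8^{-k}M^3$, sum over $k\le K$, and add $(8h_{K+1})^3$. This proves (d). ∎

### A.2 Proof of Theorem 2

The first lemma turns a bound on the expansion of the flow into one model that fits many laws.

**Lemma 1.** *Let $\rho$ be supported in the unit ball, let $\delta,\tau\in(0,1/2]$, and let $B\ge1$. Suppose that a bounded Borel function $\lambda\ge0$ satisfies, for all $s\in[\delta,1]$,*

$$
\exp\Big(\int_s^1\lambda\Big)\le Bs^{-1/2-\tau},\qquad\mathbb P\big(-\nabla v_s(z_s)\preceq\lambda(s)I_d\big)\ge1-\delta^{36}. \tag{10}
$$

*Then there is a model $\hat u$ such that every probability law $\rho'=f\rho$ with $|f-1|\le\eta\le1/2$ satisfies*

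$$
\mathcal L_{\rho'}(\hat u)\le CdB^2\big(\delta+\eta^2\delta^{-2\tau}/\tau\big),
$$

*where $C$ is an absolute constant.*

**The construction.** Fix an integer $q$ so large that $\tau:=3/\log q$ satisfies $\tau\le1/4$ and $(2-5\tau)\kappa>2/3$. In this subsection and in Appendix B.2, $K$ counts scales and tends to infinity, and the constants $c,C>0$ depend only on $q$. Set

$$
N=K^{60},\qquad a_k=q^{-2k},\qquad n_k=q^{3k}=a_k^{-3/2}.
$$

For independent $\theta\sim\mathcal N(0,1)$ and real vectors $w_1,\dots,w_K\sim\mathcal N(0,I_N)$, define

$$
X=\big(\sqrt N\theta,\ a_1e^{in_1\theta}w_1,\ \dots,\ a_Ke^{in_K\theta}w_K\big)\in\mathbb R\times(\mathbb C^N)^K.
$$

We identify this space with $\mathbb R^d$, where $d=1+2NK$. For $\sigma>0$, put

$$
b_k=\frac{a_k^2}{a_k^2+\sigma^2},\qquad S=1+\sum_{k=1}^K\frac{b_k}{a_k},\qquad\omega(\sigma)=\frac1S\sum_{k=1}^K\frac{b_k(1-b_k)}{a_k}\le1.
$$

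**Lemma 2.** *For each $\sigma\ge a_K$, with probability at least $1-e^{-cK^2}$,*

$$
\mathrm{Cov}(X\mid X+\sigma\xi)\preceq\sigma^2\big(1+\sqrt{\omega(\sigma)}+o(1)\big)I_d.
$$

*The term $o(1)$ is deterministic and uniform in $\sigma$.*

**Step 1: the average expansion rate is close to $1/2$.** Let $a_j\le\sigma\le a_{j-1}$ with $1\le j\le K$. Then $S\ge1/(2a_{j-1})$, and

$$
\sum_k\frac{b_k(1-b_k)}{a_k}\le\sum_{k\ge j}\frac{a_k}{\sigma^2}+\sum_{k<j}\frac{\sigma^2}{a_k^3}\le\frac{2a_j}{\sigma^2}+\frac{2\sigma^2}{a_{j-1}^3}.
$$

Hence $\sqrt\omega\le2qa_j/\sigma+2\sigma/a_{j-1}$. Integrate against $\mathrm d\sigma/\sigma$, using $\omega\le1$ on $[a_j,qa_j]$ and the last bound on $[qa_j,a_{j-1}]$. The total is at most $\log q+4$, on an interval of logarithmic length $2\log q$. For $\sigma\ge1$ we have $\omega\le\sigma^{-2}$. Therefore

$$
\int_s^\infty\sqrt{\omega(\sigma)}\,\frac{\mathrm d\sigma}\sigma\le\Big(\frac12+\frac2{\log q}\Big)\log\frac1s+C,\qquad a_K\le s\le1. \tag{11}
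$$

**Step 2: two laws with a common model.** Let $\mathcal E$ be the event that $|\theta|\le K$ and $\sqrt N/2\le|w_k|\le2\sqrt N$ for all $k$. It is determined by $X$, and $\mathbb P(\mathcal E^c)\le e^{-cK^2}$. On $\mathcal E$ we have $|X|\le R:=2K\sqrt N$. Define

$$
\rho=\mathrm{Law}(X/R\mid\mathcal E),\qquad\rho'=(1+\eta\,\mathrm{sign}\,\theta)\rho,\qquad\eta=q^{-K},\qquad\delta=\eta^2=a_K.
$$

By the symmetry of $\theta$, $\rho'$ is a probability law.

For $y=X+\sigma\xi$, we have $\mathrm{Cov}(X\mid y,\mathcal E)\preceq\mathrm{Cov}(X\mid y)/\mathbb P(\mathcal E\mid y)$. By Markov's inequality, $\mathbb P(\mathcal E\mid y)\ge1-1/K$ outside an event of probability $Ke^{-cK^2}$. Conditioning on $\mathcal E$ at most doubles probabilities. Now apply Lemma 2 at the noise level $R\sigma(s)$. For each $s\in[\delta,1/2]$, the covariance $\Sigma_s=\mathrm{Cov}(z_0\mid z_s)$ under $\rho$ satisfies

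$$
\Sigma_s\preceq\sigma(s)^2\Big(1+\sqrt{\omega(R\sigma(s))}+\frac1{\log q}\Big)I_d
$$

with probability at least $1-e^{-cK^2}$. For large $K$, this probability exceeds $1-\delta^{36}$.

We always have $\Sigma_s\preceq I_d$, and $-\nabla v_s=(1-s)s^{-3}\Sigma_s-s^{-1}I_d$ by (13) below. The second condition in (10) therefore holds with

$$
\lambda(s)=4+\mathbf 1_{\{s\le1/2\}}\frac{\sqrt{\omega(R\sigma(s))}+1/\log q}{s(1-s)}.
$$

Since $\mathrm d\log\sigma(s)=\mathrm ds/(s(1-s))$ and $R\sigma(s)\ge s$, inequality (11) gives the first condition with $B=C$. Lemma 1 now provides one model whose loss under both $\rho$ and $\rho'$ is at most $Cd\,\eta^{2-4\tau}$. For large $K$, this is at most $\varepsilon:=\eta^{2-5\tau}$. Also, $d\le K^{62}\le(\log(1/\varepsilon))^{62}$.

**Step 3: the laws are far apart.** Let $X,X'$ be two points satisfying $\mathcal E$, with parameters $\theta,\theta'$, and put $\ell=|\theta-\theta'|$.

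If $\ell>1/n_1$, the first coordinate gives $|X-X'|\ge c\sqrt N\ell^{2/3}$. If $1/n_K<\ell\le1/n_1$, choose $k$ with $q^{-3}<n_k\ell\le1$. Block $k$ of $X'$ lies in $e^{in_k\theta'}\mathbb R^N$, so

$$
|X-X'|\ge a_k|w_k|\sin(n_k\ell)\ge c\sqrt N\ell^{2/3}.
$$

In the remaining case, $\ell\le1/n_K=\eta^3$. In all cases, the rescaled points $x=X/R$ and $x'=X'/R$ satisfy

$$
|\theta-\theta'|\le C\big(K|x-x'|\big)^{3/2}+\eta^3. \tag{12}
$$

Under any coupling of $\rho$ and $\rho'$, and for large $K$,

$$
\mathbb E|\theta-\theta'|\ge\mathbb E_{\rho'}\theta-\mathbb E_\rho\theta=\eta\,\mathbb E_\rho|\theta|\ge\eta/2.
$$

By (12), $\mathcal W_{3/2}(\rho,\rho')\ge c\eta^{2/3}/K$. This exceeds $\varepsilon^\kappa$ for large $K$, because $(2-5\tau)\kappa>2/3$. ∎

### A.3 Proof of Theorem 3

Two laws on the unit ball satisfy $\mathcal W_p\le\mathcal W_{p'}$ and $\mathcal W_{p'}^{p'}\le2^{p'-p}\mathcal W_p^p$ whenever $p\le p'$.

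For achievability, take $K=\lceil\log_2(2/\varepsilon)\rceil$ and project the output onto the unit ball, which does not increase the error. Use Theorem 1(c) for $p<3/2$, part (b) for $3/2\le p\le2$, and part (d) for $p>2$.

For the converse, suppose that a model has loss at most $\varepsilon$ for both $\rho$ and $\rho'$. A sampler has the same output in the two cases, so its error is at least $\mathcal W_p(\rho,\rho')/2$ in one of them. For every $\kappa>1/3$, Theorem 2 supplies such pairs with $d=\varepsilon^{-o(1)}$. They satisfy $\mathcal W_p\ge\varepsilon^\kappa$ for $p\ge3/2$, and $\mathcal W_p\ge\frac12\varepsilon^{3\kappa/(2p)}$ for $p\le3/2$. This settles $p\le3$.

For $p>3$, take $d=1$ and $\eta\in(0,1)$. Let $\rho$ be the point mass at $0$, and obtain $\rho'$ by moving mass $\eta$ to the point $1$. Let $h=\sqrt\eta$ and $\hat u=z/(s+h)$. Under either law, (2) gives

$$
\mathcal R=-\frac{r+h}{(s+h)^2}\,\mathbb E[hz_1-(1+h)z_0\mid z_s].
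$$

Thus $\varepsilon_{r,s}\le5\eta/(s+h)^2$, and both losses are at most $10\eta\log(1+\eta^{-1/2})$. Since $\mathcal W_p(\rho,\rho')=\eta^{1/p}$, no exponent above $1/p$ is achievable. ∎

### A.4 Proof of Proposition 1

Let $h=(\varepsilon/(6d))^{1/3}$, and consider the data laws $\mathcal N(0,j^2h^2I_d)$ for $j=1,2$. Their trajectories are $Z_s=c_j(s)Z_1$, where $c_j(s)^2=s^2+j^2h^2(1-s)^2$. For $j=1$, use the exact jump $zc_1(r)/c_1(s)$, whose loss is zero. For $j=2$, use

$$
\hat F(z,r,s)=\frac z{c_2(s)}\Big(c_2(r)-\frac{s-r}{1-r}\big(c_2(r)-c_1(r)\big)\Big).
$$

Both jumps define models, and they agree at $s=1$. By (2), the second has

$$
\varepsilon_{r,s}=d\Big(\frac{c_2(r)-c_1(r)}{1-r}\Big)^2\le d\min\Big(h,\frac{3h^2}{2r}\Big)^2,
$$

so its loss is at most $6dh^3=\varepsilon$. The sampler has the same output in both cases. Testing with $x\mapsto|x|$ shows that the two laws are at $\mathcal W_1$ distance at least $h\,\mathbb E|\xi|\ge h\sqrt{2d/\pi}$. Half of this exceeds $\frac15d^{1/6}\varepsilon^{1/3}$. ∎

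### A.5 Proof of Corollary 1

Apply (7) to each posterior with the common value $\delta=\frac12(\varepsilon/d)^{1/3}$. Minkowski's inequality over $(t,x_t)$ gives the first claim.

Conditioning on $t\ge t_0$ raises the loss to at most $\varepsilon'$. For such $t$, the Gaussian estimate preceding (9) lets us couple the conditioning input with $x_t$ so that they differ with probability at most $R\alpha_{t_0}/(2\sqrt{1-\alpha_{t_0}^2})$. When they agree, couple the output optimally with the posterior. When they differ, the squared error after projection is at most $4R^2$. Adding the two contributions proves the second claim. ∎

## B Additional Technical Results

### B.1 Proof of Lemma 1

We use the exact flow of $\rho$ and switch it off on the rare trajectories that expand too fast. Constants in this proof are absolute.

**The exact flow.** The posterior of $z_0$ given $z_s=z$ is proportional to

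$$
\exp\Big(\frac{(1-s)\langle z,x\rangle}{s^2}-\frac{(1-s)^2|x|^2}{2s^2}\Big)\rho(\mathrm dx).
$$

Let $m_s(z)$ and $\Sigma_s(z)$ be its mean and covariance. Then $v_s=(z-m_s)/s$ is smooth for $s>0$, and differentiation gives

$$
H_s:=-\nabla v_s=(1-s)s^{-3}\Sigma_s-s^{-1}I_d. \tag{13}
$$

We have $\operatorname{tr}\Sigma_s\le1$ and $|z_0-m_s|\le2$. In a unit direction $h$,

$$
\partial_h\Sigma_s=(1-s)s^{-2}\,\mathbb E\big[(z_0-m_s)(z_0-m_s)^\top\langle z_0-m_s,h\rangle\mid z_s=z\big].
$$

Hence $\|\partial_hH_s\|_F\le2\delta^{-5}$ for $s\ge\delta$. By (13), $v$ is globally Lipschitz in space on $[\delta,1]$. It has a smooth flow $F(z,r,s)$ from time $s$ to time $r$, in either direction, and $Z_r=F(Z_s,r,s)$.

**The cutoff.** Let $\beta(z,s)$ be the squared Frobenius distance from $H_s(z)$ to the set of symmetric matrices $H\preceq\lambda(s)I_d$. This set is closed and convex, so $\beta$ is $C^1$ in $z$. The set also contains $-s^{-1}I_d$. Therefore

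$$
\beta\le\delta^{-6},\qquad|\nabla\beta|\le4\delta^{-5}\sqrt\beta,\qquad H_s\preceq(\lambda(s)+\sqrt\beta)I_d.
$$

Define

$$
\Gamma(z,s)=\int_\delta^1\beta(F(z,t,s),t)\,\mathrm dt.
$$

This function is $C^1$ and constant along trajectories. By (10) and Markov's inequality,

$$
\mathbb P(\Gamma(Z_s,s)>1/2)\le2\delta^{30}. \tag{14}
$$

Suppose that $\Gamma(z,s)\le1$. Then the integral of $\sqrt\beta$ along the trajectory is at most $1$, and Grönwall's inequality gives

$$
\|\nabla F(z,r,s)\|_{\rm op}\le eBr^{-1/2-\tau}\le eB/\delta,\qquad\delta\le r\le s. \tag{15}
$$

For $r\ge s$, the bound $\nabla v_t\preceq t^{-1}I_d$ gives $\|\nabla F\|_{\rm op}\le r/s\le1/\delta$. It follows that $|\nabla\Gamma|\le4eB\delta^{-6}$ wherever $\Gamma\le1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Set

$$
\chi=\big(1-\psi(r/(2\delta))\big)\,\psi(\Gamma(z,s)),\qquad\hat F=z+\chi\,(F-z),
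$$

with $\chi=0$ and $\hat F=z$ for $r\le\delta$. The quotient $(z-F)/(s-r)$ is smooth, so this defines a model.

**The loss.** Let $v'$ be the velocity field of $\rho'$, and let $V=z_1-z_0$. Bayes' rule gives

$$
v'_s-v_s=\frac{\mathbb E[(f(z_0)-1)(V-v_s)\mid z_s]}{\mathbb E[f(z_0)\mid z_s]}.
$$

Hence $\mathbb E_{\rho_s}|v'_s-v_s|^2\le4\eta^2(d+1)$. We also have $|v'_s-v_s|\le2/s$, since both posterior means lie in the unit ball.

The functions $F$ and $\chi$ are constant along the trajectories of $v$. By (2), the residual for $\rho'$ is therefore the negative of

$$
(1-\chi)v_s+\big[(1-\chi)I_d+\chi\nabla F\big](v'_s-v_s)+(F-z)\langle\nabla\chi,v'_s-v_s\rangle.
$$

Since $\rho'_s\le2\rho_s$, it suffices to bound the mean square of each term under $\rho_s$. By Jensen's inequality, $v_s(Z_s)$ and $Z_r-Z_s$ have fourth moments at most $\mathbb E|V|^4\le Cd^2$.

- The first term contributes at most $Cd$ for $r\le2\delta$. For $r>2\delta$, it contributes at most $Cd\delta^{15}$ by (14) and Cauchy–Schwarz.
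- The second contributes at most $CdB^2\eta^2\max(r,\delta)^{-1-2\tau}$ by (15).
- The third vanishes unless $r>\delta$ and $1/2<\Gamma<1$. By (14) and Cauchy–Schwarz, it contributes at most $CB^2\delta^{-14}\cdot d\delta^{15}$.

Integrating over $r<s$ proves the lemma. ∎

### B.2 Proof of Lemma 2

We show that the posterior of $\theta$ is nearly Gaussian, and then apply the law of total variance.

**Step 1: the posterior density.** Let $y=X+\sigma\xi$, and let $\theta_*$ be the parameter that generated it. Multiply block $k$ by $e^{-in_k\theta_*}$. This orthogonal change of coordinates preserves the eigenvalues of the posterior covariance. Now $y_k=y_k'+iy_k''$, with independent

$$
y_k'\sim\mathcal N(0,(a_k^2+\sigma^2)I_N),\qquad y_k''\sim\mathcal N(0,\sigma^2I_N).
$$

Let $\xi_0$ be the noise in the first coordinate. By Bernstein's inequality and a union bound, with probability at least $1-e^{-cK^2}$ we have $|\theta_*|,|\xi_0|\le K$ and, for every $k$,

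$$
\Big|\frac{|y_k'|^2}{a_k^2+\sigma^2}-N\Big|,\quad\Big|\frac{|y_k''|^2}{\sigma^2}-N\Big|,\quad\frac{|\langle y_k',y_k''\rangle|}{\sigma\sqrt{a_k^2+\sigma^2}}\ \le\ K\sqrt N. \tag{16}
$$

Fix such an outcome. All expectations below are under the posterior, in which we write $\theta=\theta_*+t$.

Let $P_{k,t}x=\frac12(x+e^{2in_kt}\bar x)$ be the orthogonal projection onto $e^{in_kt}\mathbb R^N$. The likelihood of block $k$ is centered Gaussian with inverse covariance $\sigma^{-2}(I-b_kP_{k,t})$, whose determinant does not depend on $t$. Up to a constant, its logarithm is

$$
\frac{b_k}{2\sigma^2}\,|y_k'\cos n_kt+y_k''\sin n_kt|^2.
$$

Define

$$
\gamma_k=\frac{Na_k^2b_k}{\sigma^2},\qquad Q(t)=\Big(1+\frac N{\sigma^2}\Big)t^2+\sum_k\gamma_k\sin^2n_kt.
$$

Expanding the squares shows that the posterior density of $t$ is proportional to $e^{g(t)}$, where

$$
g(t)=-\tfrac12Q(t)+c_0t+\sum_k\big(\tfrac12c_k\sin2n_kt+c_k'\sin^2n_kt\big)
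$$

and

$$
c_0=\frac{\sqrt N\xi_0}\sigma-\theta_*,\qquad c_k=\frac{b_k\langle y_k',y_k''\rangle}{\sigma^2},\qquad c_k'=\frac{b_k(Na_k^2-|y_k'|^2+|y_k''|^2)}{2\sigma^2}.
$$

On the event we fixed,

$$
|c_0|\le K\Big(1+\frac{\sqrt N}\sigma\Big),\qquad|c_k|\le K\sqrt{\gamma_k},\qquad|c_k'|\le K\sqrt N\frac{a_k^2}{\sigma^2}\le K\Big(\sqrt{\gamma_k}+\frac{\gamma_k}{\sqrt N}\Big). \tag{17}
$$

The last step uses $x\le x/\sqrt{1+x}+x^2/(1+x)$ with $x=a_k^2/\sigma^2$.

**Step 2: deterministic estimates.** Put

$$
\mathcal I=1+\frac N{\sigma^2}+\sum_k\gamma_kn_k^2=1+\frac{NS}{\sigma^2},\qquad T=\frac{K^2}{\sqrt{\mathcal I}}.
$$

Then $t^2\le Q(t)\le\mathcal It^2$ and $\mathcal I\le e^{CK}$. Splitting the geometric sums at $a_k=\sigma$ gives

$$
\sum_kb_ka_k^{-\alpha}\le C\sigma^{-\alpha},\qquad\alpha\in\{1,3/2\}. \tag{18}
$$

We claim that

$$
\mathcal I\ge cN\sigma^{-3},\qquad Q(t)\ge c\min(\mathcal It^2,N). \tag{19}
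$$

For $\sigma\ge1$, both follow from $1\le S\le2$. For $\sigma<1$, choose $j$ with $a_j\le\sigma<a_{j-1}$. Then $S\ge b_j/a_j\ge c/\sigma$, which proves the first claim. Moreover, $\gamma_k\ge cN$ for $k\le j$, and $\mathcal I\le CNn_j^2$ by (18). The second claim follows in three cases.

- If $|t|\le1/n_j$, term $j$ of $Q$ is at least $c\mathcal It^2$.
- If $1/n_j<|t|\le1/n_1$, some $k\le j$ has $q^{-3}<n_k|t|\le1$, and term $k$ is at least $cN$.
- If $|t|>1/n_1$, the quadratic term is at least $cN$.

We measure linearization errors by

$$
\Delta(t)^2=\sum_k\gamma_k\min\big((n_kt)^2,(n_kt)^4\big)\le\mathcal It^2.
$$

Use $\min(x^2,x^4)\le|x|^{7/3}$, then (18) and (19). For $|t|\le T$, we obtain

$$
\Delta(t)^2\le CN\sigma^{-7/2}T^{7/3}\le CK^{14/3}N^{-1/6}=CK^{-16/3}. \tag{20}
$$

**Step 3: Gaussian approximation.** Each of $|\sin x-x|$, $|\frac12\sin2x-x|$ and $\sin^2x$ is at most $C\min(|x|,x^2)$. Let $m=(c_0+\sum_kc_kn_k)/\sqrt{\mathcal I}$. By (17) and Cauchy–Schwarz, $|m|\le CK^{3/2}$. For $|t|\le T$, the same tools and (20) give

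$$
\big|g(t)+\tfrac12\mathcal It^2-m\sqrt{\mathcal I}\,t\big|\le C\big(K^2+K^{3/2}\big)\Delta(t)+K^5N^{-1/2}=o(1). \tag{21}
$$

Since $K^2-|m|\to\infty$, it follows that

$$
\int_{-T}^Te^{g(t)}\,\mathrm dt=(1+o(1))\,e^{m^2/2}\sqrt{2\pi/\mathcal I}.
$$

For every $t$, (17) and Cauchy–Schwarz also give

$$
g\le-Q/2+4K^{3/2}\sqrt Q+KN^{-1/2}Q.
$$

If $|t|>T$, then $Q\ge cK^4$ by (19). For large $K$ we conclude that $g\le-Q/4\le-cK^4-t^2/8$. Together with $\mathcal I\le e^{CK}$ and (21), this proves

$$
\mathbb E\big[\mathcal It^2\mathbf 1_{\{|t|>T\}}\big]=o(1),\qquad\mathbb E(\sqrt{\mathcal I}\,t-m)^2\le1+o(1).
$$

In particular,

$$
\mathcal I\operatorname{Var}(t)\le1+o(1),\qquad\mathbb EQ(t)\le CK^3,\qquad\mathbb E\Delta(t)^2=o(1). \tag{22}
$$

**Step 4: the covariance.** Given $t$ and $y$, the first coordinate of $X$ is fixed. The blocks are independent Gaussians with means $b_kP_{k,t}y_k$ and covariances $\sigma^2b_kP_{k,t}$.

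Let $h$ be a unit vector with first coordinate $h_0$ and blocks $h_k'+ih_k''$. Since $b_k^2\le\gamma_k/N$,

$$
\sigma^{-2}\operatorname{Var}(\langle h,X\rangle\mid t)=\sum_kb_k|h_k'\cos n_kt+h_k''\sin n_kt|^2\le\sum_kb_k|h_k'|^2+2\sqrt{Q(t)/N}. \tag{23}
$$

By (22), the last term has expectation $o(1)$.

The conditional mean of $X$ is a constant plus $tD+E(t)$, where

$$
D_0=\sqrt N,\qquad D_k=b_kn_k(y_k''+iy_k'),\qquad E_0=0,\qquad E_k(t)=\tfrac12b_k(e^{2in_kt}-1-2in_kt)\bar y_k.
$$

By (16), $b_k^2|y_k|^2\le4\sigma^2\gamma_k$. Hence $|E(t)|\le C\sigma\Delta(t)$, and $\sigma^{-2}\mathbb E|E(t)|^2=o(1)$.

Let $\pi_0=1/S$ and $\pi_k=b_k/(a_kS)$ for $k\ge1$. These weights sum to one. From (16) and $\sigma^2\mathcal I\ge NS$, we get

$$
\frac{|\langle h,D\rangle|}{\sigma\sqrt{\mathcal I}}\le(1+o(1))(U+V),
$$

where

$$
U=\sum_{k\ge1}\sqrt{\pi_k(1-b_k)}\,|h_k'|,\qquad V=\sqrt{\pi_0}\,|h_0|+\sum_{k\ge1}\sqrt{\pi_k}\,|h_k''|.
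$$

Write $\zeta=\sum_k|h_k'|^2\in[0,1]$. Cauchy–Schwarz gives

$$
U^2\le\sum_k(1-b_k)|h_k'|^2,\qquad U^2\le\omega\zeta,\qquad V^2\le1-\zeta.
$$

The law of total variance, with (22) and (23), now yields

$$
\begin{aligned}
\sigma^{-2}\operatorname{Var}\langle h,X\rangle&\le\sum_kb_k|h_k'|^2+(U+V)^2+o(1)\\
&\le\zeta+(1-\zeta)+2\sqrt{\omega\zeta(1-\zeta)}+o(1)\\
&\le1+\sqrt\omega+o(1).
\end{aligned}
$$

All error terms are uniform in $h$, in $\sigma\ge a_K$, and in the outcome fixed in Step 1. ∎
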